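\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}

\title{Generic Reconstruction of the Horizon and Cost of Receding-Horizon LQR through Input Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that solves a linear quadratic regulator (LQR) problem at every step shows only the first input of each plan. Without constraints its closed loop is a single matrix, which does not determine its horizon or its cost. We prove that symmetric bounds on the inputs change this. Consider a controllable plant with at least two states, an invertible state matrix and independent inputs, and a horizon that exceeds the controllability index. For almost all weighting matrices, the closed-loop map on the whole state space determines the plant up to a relabeling of the inputs, the target state and the exact horizon. It also determines the weights, up to scale and an explicit telescoping term, if the plant satisfies a nonresonance condition. This condition holds for almost every plant and for integrator chains. Without it, at most finitely many classes of weights remain. The competing explanation may have any plant and any horizon and need not be generic. The horizon is given by a signed count of the jumps of the Jacobian determinant of the closed loop along one path.
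\end{abstract}

\section{Introduction}
A mobile agent that moves under optimal control can be watched by others. An observer who recovers the optimization problem behind the motion can imitate the agent or anticipate it. Many agents, however, run model predictive control (MPC). They plan several steps ahead under input bounds, apply one input and plan again, so the rest of each plan is never shown. This raises the question: \emph{Do the first moves of an agent determine the whole problem that it solves, including how far it looks ahead?}

Qu, He and Duan \cite{qu} posed the task of reconstructing an entire LQR problem, namely its target, weights and horizon, from observations. They treat an unconstrained agent with known dynamics that follows one plan for many steps. In one of their experiments the observer pushes the agent to make it plan again, and they name constraints as a direction for future work. We study their reconstruction task for an input-constrained agent of which only the first move from each state is seen. The dynamics are unknown as well.

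Inverse optimal control (IOC) goes back to Kalman \cite{kalman}. Finite-horizon identifiability results such as \cite{zhang} use the successive gains of one plan. The variation of these gains can also identify the dynamics \cite{geadah,yuni}. Input constraints and an unknown horizon are allowed in \cite{molloy}, again with consecutive steps of one optimal trajectory. For receding-horizon data, \cite{ramadan,impc} fit a cost to the observed first moves without deciding whether it is unique. Jin, Li and Fridovich-Keil \cite{jin} study uniqueness for the unconstrained problem with known plant and horizon. They show that at most $mn$ parameters of a purely quadratic cost can be identified, where $n$ and $m$ are the numbers of states and inputs.

Under constraints the control law is piecewise affine \cite{bemporad}, and adjacent pieces typically differ in one active constraint \cite{tondel}. Inverse parametric programming constructs some problem that generates a given law. If the constraints may be designed freely, a horizon of two always suffices \cite{nguyen}. There is also evidence that constraints help an observer. The preprint \cite{storage} studies local identifiability of the plans tracked by a controller with storage limits. It points to earlier work in which an active input bound makes closed-loop data informative about the plant. Reading hidden variables from the kinks of a piecewise affine function is familiar from ReLU networks \cite{rolnick}. To our knowledge, no earlier result identifies the horizon of a constrained MPC law or proves global uniqueness of its full cost.

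The difficulty is that an unseen input leaves a kink when it reaches its bound, but the kink does not say to which time step that input belongs. The results below assume a controllable plant with $n\geqslant2$, an invertible state matrix, independent inputs and symmetric input bounds.
\begin{itemize}
\item We give a formula for the horizon as a signed count of kinks (Theorem~\ref{thm:count}). It holds under explicit regularity conditions, which almost all weights satisfy.
\item Our main result is Theorem~\ref{thm:main}. If the horizon exceeds the controllability index, then for almost all weights the closed-loop map determines the plant, the target and the horizon. For nonresonant plants it also determines all $\frac{n(n+1)}{2}+mn+m-1$ parameters of the cost that can affect a plan. For other plants it leaves finitely many possibilities.
\item In the same setting, least squares over a compact model class recovers the exact horizon from enough noisy transitions, if their starting states are known and have full support (Corollary~\ref{cor:ls}). We also show that the input bounds, the condition $n\geqslant 2$ and the condition on the horizon cannot be dropped (Proposition~\ref{prop:limits}).
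\end{itemize}

Section~\ref{sec:pre} sets up the problem. Sections~\ref{sec:hor} and~\ref{sec:obj} treat the horizon and the objective function, and Section~\ref{sec:rec} combines them. Section~\ref{sec:ex} works out an example and Section~\ref{sec:con} concludes. Proofs are collected in the appendices.

\begin{table}[t]
\small\centering
\caption{Notation}
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$x_T$, $N$ & target state and control horizon\\
$b_j$ & $j$-th column of $B$\\
$\nu$ & controllability index of $(A,B)$\\
$\kappa$, $\Phi$ & control law and closed-loop map\\
$\partial\Phi$ & Jacobian matrix of $\Phi$\\
$G_{ZY}$ & submatrix with rows in $Z$ and columns in $Y$\\
$F_Z$ & submatrix with rows in $Z$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Problem Formulation}\label{sec:pre}
\subsection{Model Description}
The agent has state $\xi\in\RR^n$ and target $x_T$. As in \cite{qu}, the deviation $x=\xi-x_T$ obeys linear dynamics. We add input bounds:
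\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k,\qquad u_k\in U=[-1,1]^m.
\end{equation}
Symmetric bounds of other sizes are absorbed into the columns of $B$. At deviation $x$ the agent solves
\begin{equation}\label{mpc}
\begin{aligned}
\min_{u_{0:N-1}}\ &\tfrac12x_N^\top Hx_N+\tfrac12\sum_{k=0}^{N-1}(x_k^\top Qx_k+u_k^\top Ru_k)\\
\mathrm{s.t.}\ \ &\eqref{sys},\quad x_0=x.
\end{aligned}
\end{equation}
A problem $\bP=(A,B,x_T,N,H,Q,R)$ is \emph{admissible} if $B$ has full column rank, $N\geqslant1$, $H\succ0$, $Q\succeq0$ and $R\succ0$. The optimal plan is then unique and continuous in $x$. Its first input is denoted by $\kappa(x)$. The agent applies this input and plans again, so its closed-loop map is
\[
\Phi(\xi)=x_T+A(\xi-x_T)+B\kappa(\xi-x_T).
\]

\begin{assumption}\label{ass}
The observed problem is admissible, $n\geqslant2$, $A$ is invertible and $(A,B)$ is controllable.
\end{assumption}

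The controllability index $\nu$ is the least integer for which $[B\ AB\ \cdots\ A^{\nu-1}B]$ has rank $n$.

\subsection{Problem Formulation}
An observer who places the agent at a state and records the next state learns one value of $\Phi$. We ask what these values determine.

\begin{problem}\label{prob}
Given $\Phi:\RR^n\to\RR^n$, describe all admissible problems $\bP'$ whose closed-loop map is $\Phi$.
\end{problem}

Some ambiguity is unavoidable. The inputs can be \emph{relabeled}, that is, reordered and changed in sign, with the corresponding changes in $B$ and $R$. Moreover, the weights
\begin{equation}\label{equiv}
(H',Q',R')=\alpha\,(H+S,\ Q+S-A^\top SA,\ R)
\end{equation}
give the same plans as $(H,Q,R)$ whenever $\alpha>0$, $S=S^\top$ and $SB=0$. Indeed, the terms in $S$ sum to $\frac12x_0^\top Sx_0$. This is the known ambiguity of potential shaping \cite{ng}, \cite[Prop.~3.5]{yuni}. We call weights related by \eqref{equiv} \emph{equivalent}. For $m=n$ this means that they are proportional.

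The following condition is used only for the uniqueness of the weights.

\begin{definition}\label{def:res}
The plant is \emph{nonresonant} if
\[
A^kb_j+2\sum_{(l,i)\neq(k,j)}e_{li}A^lb_i\neq0
\]
for all $k\geqslant0$, all $j$, and all finite sums with $l\geqslant 0$ and $e_{li}\in\{-1,0,1\}$.
\end{definition}

\begin{remark}\label{rem:res}
A forbidden relation has the form $\sum_ip_i(A)b_i=0$, where the $p_i$ are integer polynomials and $p_j(1)$ is odd. There are countably many such relations, and each fails for $A=I$ and $B$ of full column rank. Hence almost every plant is nonresonant. Reducing modulo the range of $A-I$ shows that a plant is nonresonant whenever the $b_i$ are independent modulo that range. This covers the robot model $A=I$ of \cite{qu} and all decoupled chains of sampled integrators.
\end{remark}

\subsection{Condensed Form and Regular Problems}
From here through Section~\ref{sec:obj}, we fix a plant as in Assumption~\ref{ass} and take $x_T=0$.

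Index the scalar inputs of a plan by $\gamma=(k_\gamma,j_\gamma)$ in $\cV=\{0,\dots,N-1\}\times\{1,\dots,m\}$. An index is \emph{applied} if $k_\gamma=0$ and \emph{hidden} otherwise. We identify the applied indices with $1,\dots,m$ in submatrices, and write $o=(0,1)$. Put
\begin{gather*}
W_k=(A^N)^\top HA^N+\sum_{t=k+1}^{N-1}(A^t)^\top QA^t,\\
a_\gamma=A^{-k_\gamma-1}b_{j_\gamma},\qquad f_\gamma=W_{k_\gamma}a_\gamma .
\end{gather*}
Since $x_t=A^t(x+\sum_{k_\gamma<t}a_\gamma u_\gamma)$, problem \eqref{mpc} amounts to minimizing $\frac12u^\top Gu+u^\top Fx$ over $[-1,1]^{\cV}$. Here $F$ has rows $f_\gamma^\top$, and the symmetric matrix $G$ is given by
\begin{equation}\label{G}
G_{\gamma\beta}=f_\gamma^\top a_\beta+(I_N\otimes R)_{\gamma\beta}\quad\text{if }k_\gamma\geqslant k_\beta .
\end{equation}
Thus $c=(F,R)$ determines all plans. Let $\cC_N$ be the linear space of the pairs $c$ obtained from all symmetric $H,Q,R$.

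\begin{lemma}\label{lem:kernel}
The kernel of the linear map $(H,Q)\mapsto F$ contains all pairs $(S,S-A^\top SA)$ with $S=S^\top$ and $SB=0$. It contains no other pair if and only if $N\geqslant\nu+1$. Consequently $\dim\cC_N\leqslant\frac{n(n+1)}2+mn+m$, with equality for $N\geqslant\nu+1$.
\end{lemma}

For $Z\subseteq\cV$ define vectors $\ell^Z_\gamma\in\RR^n$ by
\[
(\ell_\gamma^Z)^\top=\begin{cases}
\text{row $\gamma$ of }G_{ZZ}^{-1}F_Z,&\gamma\in Z,\\
f_\gamma^\top-G_{\gamma Z}G_{ZZ}^{-1}F_Z,&\gamma\notin Z.
\end{cases}
\]
In particular $\ell_\gamma^{\emptyset}=f_\gamma$. Let $\Theta_0=(G^{-1})_{00}R$, where $(G^{-1})_{00}$ is the applied $m\times m$ block of $G^{-1}$.

\begin{definition}
An admissible problem is \emph{regular} if the following hold.
\begin{itemize}
\item[R1)] For each $Z$, the vectors $\ell_\gamma^Z$, $\gamma\in\cV$, are nonzero and pairwise linearly independent.
\item[R2)] $(G_{ZZ}^{-1}G_{Z\gamma})_o\neq0$ whenever $o\in Z$ and $\gamma\notin Z$.
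\item[R3)] $f_o^\top a_i\neq0$ for all applied $i$. Also, $X=0$ is the only symmetric matrix with zero diagonal for which $X\Theta_0$ is symmetric.
\item[R4)] If $Av=v$ and $f_i^\top v=0$ for all applied $i$, then $v=0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:regular}
For every $N\geqslant1$, the pairs $c$ of admissible problems that are not regular lie in a proper algebraic subset of $\cC_N$.
\end{lemma}
\begin{proof}
Appendix~\ref{app:a} proves Lemmas~\ref{lem:kernel} and~\ref{lem:regular}.
\end{proof}

\section{Control Horizon Identification}\label{sec:hor}
Near the target no planned input is saturated, and far from it nearly all are. We count the hidden inputs by moving from one situation to the other inside the set
\[
\cS=\{x:|\kappa_1(x)|<1\},
\]
where the first applied input can respond to them.

\subsection{Geometry of the Control Law}
An index $\gamma$ is \emph{free} at $x$ if the optimal plan has $|u_\gamma|<1$. Let $\Omega$ be the open neighborhood of $0$ on which all indices are free. A \emph{far point} is a point at which $o$ is the only free index.

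\begin{lemma}\label{lem:geo}
For an admissible problem with invertible $A$:
\begin{itemize}
\item[a)] $\kappa(\RR^n)=U$, and $\cS$ is open and connected.
\item[b)] There is a constant $C$ such that $|f_\gamma^\top x|>C$ implies $u_\gamma=-\operatorname{sign}(f_\gamma^\top x)$.
\item[c)] Let $i=(0,j)$ and $f_i\ne0$. Suppose that $f_i^\top q=0$ and $f_\gamma^\top q\neq0$ for all $\gamma\neq i$. Then there is $y$ such that, for all large $\tau$, $i$ is the only free index near $\tau q+y$. There $\nabla\kappa_j=-f_i/G_{ii}$.
\end{itemize}
\end{lemma}

For a regular problem, R1 provides a direction $q$ as in c). So the set of far points has nonempty interior.

A \emph{pattern} is a vector $p\in\{-1,0,1\}^{\cV}$, and its free set is $Z=\{\gamma:p_\gamma=0\}$. The pattern at $x$ records which inputs of the optimal plan are saturated, and with which sign. Let $u^p(x)$ be the affine function defined by $u_\gamma=p_\gamma$ outside $Z$ and $(Gu+Fx)_Z=0$. For $\gamma\notin Z$ put
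\begin{equation}\label{gst}
\begin{gathered}
g(x)=(Gu^p(x)+Fx)_\gamma=\ell^\top x+h,\\
t=G_{ZZ}^{-1}G_{Z\gamma},\qquad s=G_{\gamma\gamma}-G_{\gamma Z}\,t .
\end{gathered}
\end{equation}
These quantities depend on $p$ and $\gamma$, and $\ell=\ell_\gamma^Z$.

For a regular problem, the sets $\{g=0\}$ form a finite family of hyperplanes. A polygonal path is \emph{generic} if no vertex lies on one of them and no point of the path lies on two distinct ones. Almost every perturbation of the vertices makes a path generic. By Lemma~\ref{lem:geo}, generic paths in $\cS$ lead from far points to $\Omega$.

A \emph{kink} is a point at which $\kappa$ is not differentiable. Where the pattern is locally constant, let $J$ be the set of free applied indices, and put
\[
\Gamma=(G_{ZZ}^{-1})_{JJ},\qquad \Theta=I_m+\partial\kappa\,A^{-1}B .
\]

\begin{lemma}\label{lem:switch}
Along a generic path in $\cS$, the pattern of a regular problem changes exactly at the kinks. At each kink exactly one index $\gamma$ passes between saturated and free. Compute \eqref{gst} on the side where $\gamma$ is saturated, and mark the affine piece on the other side by $+$. Then
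\begin{equation}\label{jump}
\kappa_1^+-\kappa_1=t_o\,g/s,
\end{equation}
and, if $\gamma$ is hidden,
\begin{equation}\label{gjump}
\Gamma^+-\Gamma=t_Jt_J^\top/s .
\end{equation}
Between kinks,
\begin{equation}\label{det}
\Theta_{JJ}=\Gamma R_{JJ},\qquad \det\partial\Phi=\det A\,\det\Theta_{JJ}.
\end{equation}
\end{lemma}
\begin{proof}
Appendix~\ref{app:b} proves Lemmas~\ref{lem:geo} and~\ref{lem:switch}.
\end{proof}

\subsection{A Counting Formula}
Call a kink \emph{hidden} if the same components of $\kappa$ are saturated on both sides. This property can be read from $\kappa$. By Lemma~\ref{lem:switch}, it holds exactly when the switching index is hidden.

\begin{theorem}\label{thm:count}
Consider a regular problem satisfying Assumption~\ref{ass}, with any $N\geqslant1$. Follow a generic path in $\cS$ from a far point to $\Omega$. Let $n_+$ and $n_-$ be the numbers of crossings of hidden kinks at which $|\det\partial\Phi|$ increases and decreases, respectively. Then
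\begin{equation}\label{count}
N=1+\frac{n_+-n_-}{m}.
\end{equation}
\end{theorem}
\begin{proof}
In \eqref{gjump} we have $\Gamma\succ0$ and $s>0$, and $t_J\neq0$ by R2. So by \eqref{det}, $|\det\partial\Phi|$ strictly increases when a hidden index becomes free and strictly decreases when one saturates. No hidden index is free at the start, and all $m(N-1)$ are free at the end.
\end{proof}

An input may saturate and become free many times along the path. The number of kinks can therefore depend on the path and on the weights, but the signed count does not.

\section{Objective Function Identification}\label{sec:obj}
We now compare two regular problems with the same control law. Each hidden kink gives equations between their parameters. The two problems may attribute the kink to different indices, so we keep track of both attributions.

\subsection{Equations at the Kinks}
\begin{definition}
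A \emph{record} is a sequence of distinct pairs of patterns $(p^0,p'^0),\dots,(p^L,p'^L)$ with these properties:
\begin{itemize}
\item only $o$ is free in $p^0$ and in $p'^0$, and $p^L=p'^L=0$;
\item $p^l$ and $p'^l$ have the same applied entries;
\item each step changes one entry $\gamma$ of $p$ and one entry $\gamma'$ of $p'$, either both to zero or both from zero.
\end{itemize}
Let $c=(F,R)\in\cC_N$. A \emph{solution} of the record at $c$ is a matrix $F'$ such that $c'=(F',R)\in\cC_N$, the applied rows of $F'$ and $F$ agree, all principal minors of $G$ and $G'$ are nonzero, and
\begin{equation}\label{match}
g(x)^2/s=g'(x)^2/s'\quad\text{identically in }x
\end{equation}
at every step with hidden $\gamma,\gamma'$. Here \eqref{gst} is computed from $c$ and $c'$, using the patterns in which $\gamma$ and $\gamma'$ are saturated.
\end{definition}

For a given $N$ there are finitely many records.

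\begin{lemma}\label{lem:match}
Suppose that two regular problems with the same plant have the same law $\kappa$. Then $N'=N$. After scaling the second cost so that $R'_{11}=R_{11}$, we have $R'=R$, and $F'$ is a solution of some record at $c=(F,R)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:c}.
\end{proof}

\subsection{Uniqueness of the Solution}
The equations \eqref{match} are algebraic. We can therefore study them for very small $H$ and $Q$, even if the record would not occur along any path for such weights. The leading terms then pair the indices of the two problems, and the next terms identify their time steps.

\begin{theorem}\label{thm:rigid}
Fix a plant as in Assumption~\ref{ass} and $N\geqslant1$. There is a proper algebraic subset $Y\subset\cC_N$ such that, at every $c=(F,R)\notin Y$, each record has at most one solution. If the plant is nonresonant, no record has a solution other than $F$ at such $c$.
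\end{theorem}
\begin{proof}
See Appendix~\ref{app:d}.
\end{proof}

\section{LQR Problem Reconstruction}\label{sec:rec}
\subsection{Main Result}
So far both problems were regular and had the same plant. A problem that is not regular could have a longer horizon whose additional inputs leave no kinks. The next theorem excludes such explanations too, and answers Problem~\ref{prob} for generic weights.

\begin{theorem}\label{thm:main}
Fix a plant as in Assumption~\ref{ass}, a target $x_T$ and a horizon $N\geqslant\nu+1$. For Lebesgue almost every triple of positive definite weights $(H,Q,R)$, every admissible problem $\bP'$ with the same closed-loop map has the following properties.
\begin{itemize}
\item[i)] $A'=A$ and $x_T'=x_T$, and $B'=B$ after relabeling the inputs of $\bP'$.
\item[ii)] $N'=N$.
\item[iii)] After this relabeling, $R'$ is a multiple of $R$, and $(H',Q',R')$ lies in one of finitely many equivalence classes determined by $\bP$.
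\item[iv)] If the plant is nonresonant, $(H',Q',R')$ is equivalent to $(H,Q,R)$ in the sense of \eqref{equiv}.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:e}.
\end{proof}

In case iv), the first moves determine the whole optimal plan from every state, including the inputs that the agent never applies.

\subsection{Noisy Observations}
Suppose that the observer places the agent at known states $\xi_1,\xi_2,\dots$ and measures $y_r=\Phi(\xi_r)+\omega_r$. The states are i.i.d.\ with support $\RR^n$ and finite second moment. The noises are i.i.d., independent of the states, with zero mean and finite variance.

\begin{corollary}\label{cor:ls}
Let $\bP$ be as in Theorem~\ref{thm:main}, with weights outside the exceptional null set. Let $\mathcal K$ be a compact set of admissible problems with bounded horizons that contains $\bP$. Let $\hat\bP_M$ minimize $\sum_{r\leqslant M}\|y_r-\Phi'(\xi_r)\|^2$ over $\bP'\in\mathcal K$. Almost surely, $\hat\bP_M$ has horizon $N$ for all large $M$, and every limit point of $\hat\bP_M$ satisfies i)--iv).
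\end{corollary}

\subsection{Necessity of the Hypotheses}
\begin{proposition}\label{prop:limits}
Consider an admissible problem with invertible $A$ and controllable $(A,B)$.
\begin{itemize}
\item[a)] If the input bounds are removed, a problem with horizon one has the same closed-loop map.
\item[b)] With the bounds, the same holds for $n=1$ and $A=B=1$.
\item[c)] If $N\leqslant\nu$ and $Q\succ0$, a continuum of inequivalent weights has the same closed-loop map.
\end{itemize}
\end{proposition}
\begin{proof}
Appendix~\ref{app:f} proves Corollary~\ref{cor:ls} and Proposition~\ref{prop:limits}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} uses $\Phi$ on the whole state space and gives no bound on the number of observations. Tied choices such as $H=Q$ form null sets, about which it makes no claim. Theorem~\ref{thm:count} and Lemma~\ref{lem:match} do apply to such choices whenever they are regular. We do not know whether nonresonance is necessary in iv).
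\end{remark}

\section{A Worked Example}\label{sec:ex}
Take the double integrator
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},
\]
with $H=Q=I_2$, $R=2$ and $N=3$. Then
\[
F=\begin{bmatrix}3&11\\1&5\\0&1\end{bmatrix},\qquad
G=\begin{bmatrix}10&4&1\\4&5&1\\1&1&3\end{bmatrix},
\]
and direct calculation verifies R1--R4. Follow the curve $\kappa(x)=0$ toward the target, and write the velocity coordinate of $x$ as $-r$ with $r\geqslant0$. The optimality conditions give Table~\ref{tab:ex}.

\begin{table}[h]
\small\centering
\caption{Hidden inputs and the observed determinant}\label{tab:ex}
\begin{tabular}{ccc}
\toprule
Range & $(u_1,u_2)$ & $\det\partial\Phi$\\
\midrule
$r>4$ & $(1,\ 1)$ & $1/5$\\
$3.1<r<4$ & $(1,\ (r-1)/3)$ & $6/29$\\
$0\leqslant r<3.1$ & $(10r/31,\ 7r/31)$ & $28/95$\\
\bottomrule
\end{tabular}
\end{table}

The observer does not see the middle column. The last column has two upward jumps and no downward jump, so \eqref{count} returns $N=3$.

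\section{Conclusion}\label{sec:con}
Input saturation makes a receding-horizon LQR problem generically identifiable from first moves. Under Assumption~\ref{ass} and $N\geqslant\nu+1$, the closed-loop map determines the plant, the target and the horizon for almost all weights. For nonresonant plants it also determines the weights up to equivalence. Open directions include bounds on the number of observations, tied terminal weights and state constraints.

\appendices
\section{Proofs of Lemmas \ref{lem:kernel} and \ref{lem:regular}}\label{app:a}
\emph{Lemma~\ref{lem:kernel}.} Put $\Pi_0=H$, $\Pi_{i+1}=Q+A^\top\Pi_iA$ and $\Delta=\Pi_1-\Pi_0$. Then
\begin{equation}\label{Pi}
f_{(k,j)}=(A^{k+1})^\top\Pi_{N-1-k}\,b_j
\end{equation}
and $\Pi_{i+1}-\Pi_i=(A^i)^\top\Delta A^i$. Thus $F=0$ if and only if $HB=0$ and $\Delta A^iB=0$ for $0\leqslant i\leqslant N-2$. The symmetric matrices $H$ and $\Delta$ can be chosen independently. The conditions force $\Delta=0$ exactly when $N-1\geqslant\nu$, and $\Delta=0$ means $Q=H-A^\top HA$. The symmetric $S$ with $SB=0$ form a space of dimension $(n-m)(n-m+1)/2$. Subtracting this from $n(n+1)+m(m+1)/2$ gives the stated dimension.

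\emph{Lemma~\ref{lem:regular}.} Regularity consists of finitely many requirements. After multiplication by principal minors of $G$, each says that certain polynomials in $c$ do not all vanish. It suffices to meet each requirement separately, and indefinite weights may be used. We take $c=(\ve F,I_m)$ with $\ve>0$ small. If $Q=0$, then $f_\gamma=Wa_\gamma$, where $W=(A^N)^\top HA^N$ is an arbitrary symmetric matrix.

For R1, we have $\ell^Z_\gamma=\ve f_\gamma+O(\ve^2)$. The choice $Q=0$, $W=I$ makes all $f_\gamma$ nonzero. It makes $f_\gamma,f_\beta$ independent if $a_\gamma,a_\beta$ are. Suppose instead that $a_\gamma=\theta a_\beta$ with $\gamma\ne\beta$. The two time steps differ because $B$ has full column rank, say $k_\gamma<k_\beta$. Take $Q=I$. Then
\[
f_\gamma-\theta f_\beta=(W_{k_\gamma}-W_{k_\beta})a_\gamma
\]
is nonzero and does not depend on $H$, since the matrix in parentheses is positive definite and free of $H$. As $H$ varies, $f_\beta$ takes every value in $\RR^n$. Since $n\geqslant2$, the two rows can be made independent.

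For R2, take $Q=0$. The quantity equals $\ve a_o^\top Wa_\gamma+O(\ve^2)$, and $a_o^\top Wa_\gamma\neq0$ for some symmetric $W$. The first part of R3 follows in the same way.

For the second part of R3, take $Q=0$ and choose $W$ so that $\Lambda=(A^{-1}B)^\top WA^{-1}B$ is diagonal with distinct entries. Then $\Theta_0=I-\ve\Lambda+O(\ve^2)$. The linear map $X\mapsto(\Theta_0^\top X-X\Theta_0)/\ve$ tends to $X\mapsto X\Lambda-\Lambda X$. The limit is injective on matrices with zero diagonal, hence so is the map for small $\ve$.

For R4, let $E=\ker(A-I)$. Controllability gives $\dim E\leqslant m$. Choose a subspace $E_1$ of the range of $A^{-1}B$ with $\dim E_1=\dim E$, and a common complement $E_2$ of $E$ and $E_1$. Take $Q=0$ and a matrix $W\succ0$ for which $E_2$ is the $W$-orthogonal complement of $E_1$. A vector $v$ as in R4 then lies in $E\cap E_2=\{0\}$. \hfill$\square$

\section{Proofs of Lemmas \ref{lem:geo} and \ref{lem:switch}}\label{app:b}
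\emph{Lemma~\ref{lem:geo}.} a) Let $V(y)$ be the optimal cost from time $1$ onward when $x_1=y$. This cost is a positive definite quadratic form in $(y,u_1,\dots,u_{N-1})$, because $H,R\succ0$ and $A$ is invertible. It is minimized over a fixed compact convex set of inputs, with a unique minimizer. Hence $V$ is strongly convex and continuously differentiable, and $\nabla V$ is a homeomorphism of $\RR^n$.

Let $\rho(w)$ be the minimizer of $\frac12v^\top Rv+v^\top w$ over $v\in U$. The first-order condition says that $u=\kappa(x)$ if and only if $u=\rho(B^\top\nabla V(Ax+Bu))$. Therefore the continuous map
\[
\chi(\lambda)=A^{-1}\big((\nabla V)^{-1}(\lambda)-B\rho(B^\top\lambda)\big)
\]
is onto $\RR^n$ and satisfies $\kappa(\chi(\lambda))=\rho(B^\top\lambda)$. Since $B^\top$ is onto and $\rho(-Ru)=u$ for $u\in U$, we get $\kappa(\RR^n)=U$.

Each set $\rho^{-1}(u)$ is convex and contains $-Ru$. So $\{w:|\rho_1(w)|<1\}$ is a union of convex sets, each meeting its convex subset $\{-Ru:u\in U,\ |u_1|<1\}$. It is thus connected, and so is its preimage under the linear surjection $B^\top$. The image of that preimage under $\chi$ is $\cS$. Openness follows from the continuity of $\kappa$.

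b) Take $C=\max_\gamma\sum_\beta|G_{\gamma\beta}|$. Then $(Gu+Fx)_\gamma$ has the sign of $f_\gamma^\top x$ on the whole cube.

c) For $y$ in a bounded set and large $\tau$, part b) fixes $u_\gamma=-\operatorname{sign}(f_\gamma^\top q)$ at $\tau q+y$ for all $\gamma\neq i$. Hence $\kappa_j(\tau q+y)$ is the projection onto $[-1,1]$ of $-(f_i^\top y+h_0)/G_{ii}$, with $h_0$ independent of $y$ and $\tau$. Choose $y$ with $f_i^\top y=-h_0$.

\emph{Lemma~\ref{lem:switch}.} The plan $u^p(x)$ is optimal if and only if its entries in $Z$ lie in $[-1,1]$ and $p_\gamma g(x)\leqslant0$ for every $\gamma\notin Z$. Let $p$ be the pattern at a point of the path. If none of its functions $g$ vanishes there, all inequalities are strict. The pattern is then locally constant and $\kappa$ is locally affine.

Otherwise exactly one $g$ vanishes, because R1 makes the hyperplanes of distinct indices distinct. Let $\gamma$ be its index. Changing $u_\gamma$ by $\delta$ while keeping stationarity on $Z$ changes $u_Z$ by $-t\delta$ and $g$ by $s\delta$. So the pattern with $\gamma$ freed has
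\[
u_\gamma^+=p_\gamma-g/s,\qquad u_Z^+=u^p_Z+t\,g/s .
\]
Near the point, $u^p$ is optimal where $p_\gamma g\leqslant0$ and $u^+$ is optimal where $p_\gamma g>0$, since all other inequalities remain strict. The path crosses from one side to the other. This proves \eqref{jump}. The point is a kink because $t_o\neq0$ and $\ell\neq0$. Formula \eqref{gjump} is the block inverse formula.

Finally, \eqref{G} shows that $FA^{-1}B$ consists of the applied columns of $G-I_N\otimes R$. Together with $\partial u_Z=-G_{ZZ}^{-1}F_Z$, this gives $\Theta_{JJ}=\Gamma R_{JJ}$. The rows of $\Theta$ outside $J$ are rows of the identity. Thus $\det(A+B\,\partial\kappa)=\det A\det\Theta=\det A\det\Theta_{JJ}$. \hfill$\square$

\section{Proof of Lemma \ref{lem:match}}\label{app:c}
Let $i=(0,j)$. By Lemma~\ref{lem:geo}b), $f_i^\top q$ and $f_i'^\top q$ have the same sign whenever both are nonzero. So $f_i'$ is a positive multiple of $f_i$. By R1 there is $q\perp f_i$ that is orthogonal to no other row of $F$ or $F'$. Choose $y$ by Lemma~\ref{lem:geo}c) for the first problem. For large $\tau$, the index $i$ is the only free index of both problems near $\tau q+y$. Comparing gradients gives
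\begin{equation}\label{far}
f_i'/G_{ii}'=f_i/G_{ii}.
\end{equation}

For $i=o$ we have obtained an open set of common far points. Join it to $\Omega\cap\Omega'$ by a path in $\cS$ that is generic for both problems. The kinks and the determinant $\det\partial\Phi$ depend only on the common plant and law. Theorem~\ref{thm:count} therefore gives $N'=N$.

Put $\alpha_i=G'_{ii}/G_{ii}$, so that $f_i'=\alpha_if_i$. The identity $f_o^\top a_i=f_i^\top a_o$ holds for both problems, so R3 yields $\alpha_i=\alpha_o$. By \eqref{G}, the diagonal of $R'$ is then $\alpha_o$ times that of $R$. The normalization $R'_{11}=R_{11}$ makes $\alpha_o=1$. Thus the applied rows agree and $R'-R$ has zero diagonal. At the origin, \eqref{det} gives $\Theta_0=\Theta=\Theta_0'$. Both $R\Theta_0$ and $R'\Theta_0'$ are symmetric, so $R'=R$ by R3.

Now \eqref{det} shows that $\Gamma'=\Gamma$ along the path. At a hidden kink, the sign of the jump of $|\det\partial\Phi|$ shows that both problems free an index or both saturate one. Equations \eqref{jump} and \eqref{gjump} give
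\[
t_o\,g/s=t_o'\,g'/s',\qquad t_o^2/s=t_o'^2/s'\neq0 .
\]
Squaring the first identity and dividing by the second gives \eqref{match}. The pairs of patterns along the path thus have all properties of a record, except that a pair may repeat. Deleting the portions between repetitions yields a record of which $F'$ is a solution. \hfill$\square$

\section{Proof of Theorem \ref{thm:rigid}}\label{app:d}
It suffices to treat one record. We use three standard facts \cite{bpr}. A subset of $\mathbb C^d$ defined by polynomial equations, inequations and quantifiers is constructible. Hence it either lies in a proper algebraic subset or contains a set $\{P\neq0\}$ with $P$ a nonzero polynomial. Next, a first-order statement with complex coefficients that holds over $\mathbb C$ holds over every algebraically closed extension. Finally, the field $\mathbb K$ of complex Puiseux series in $\ve$ is algebraically closed.

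We give $\mathbb K$ the ultrametric absolute value $|z|=2^{-\operatorname{ord}z}$, and use the maximum of the entries for vectors and matrices. The symbols $O(\ve)$ and $o(\ve)$ mean absolute value at most $|\ve|$ and less than $|\ve|$.

Suppose that the set of complex $c$ at which the conclusion fails lies in no proper algebraic subset. Then it contains some set $\{P\neq0\}$, and the conclusion also fails at every $c$ over $\mathbb K$ with $P(c)\neq0$.

Choose real symmetric matrices $H,Q,R^1$ and a real diagonal matrix $D$ as follows. Their independent entries are to be algebraically independent over the field generated by the entries of $A,B$ and the coefficients of $P$. Let $F^1$ be the matrix associated with $(H,Q)$, and put
\[
c=(F,R)=(\ve F^1,\ D+\ve R^1).
\]
Then $P(c)\neq0$, as setting $\ve=1$ shows. The diagonal entries $D_j$ are distinct and nonzero. The rows $f^1_\gamma$ are nonzero and pairwise independent, by the proof of Lemma~\ref{lem:regular}. We reach a contradiction by proving the conclusion at this $c$. Let $F'$ be a solution over $\mathbb K$.

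\smallskip
\textbf{\emph{a}) The solution is small: $F'=O(\ve)$.}
The applied rows are $O(\ve)$. We go along the record and show that each hidden row is $O(\ve)$ when its index becomes free. This suffices because all indices are free at the end.

Suppose that $\gamma'$ joins the free set $Z'$, whose rows are $O(\ve)$ by induction. By \eqref{G}, $G'_{Z'Z'}$ is a constant invertible diagonal matrix plus $O(\ve)$, so its inverse has absolute value $1$. Assume $r=|f'_{\gamma'}|>|\ve|$. Then $|G'_{Z'\gamma'}|\leqslant r$, and \eqref{gst} gives
\[
|\ell'-f'_{\gamma'}|\leqslant r|\ve|,\qquad |s'|\leqslant\max(1,r^2).
\]
Thus $|\ell'|=r$ and $|\ell'\ell'^\top/s'|\geqslant\min(r^2,1)>|\ve|^2$. But \eqref{match} gives $\ell'\ell'^\top/s'=\ell\ell^\top/s=O(\ve^2)$, a contradiction.

\smallskip
\textbf{\emph{b}) The solution is unique.}
Consider a step with hidden indices, and let $\sigma=p_\gamma$ and $\sigma'=p'_{\gamma'}$ be their saturated values. The linear part of \eqref{match} is $h\ell/s=h'\ell'/s'$. As a power series in the entries of $F'$ and $R-D$, with constant coefficients,
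\begin{equation}\label{lead}
h'\ell'/s'=\sigma'f'_{\gamma'}+\text{terms of degree at least two}.
\end{equation}
Let $F''$ be another solution and put $\delta=|F'-F''|$. All variables are $O(\ve)$ by a). So a monomial of degree at least two changes by at most $|\ve|\delta$ between the two solutions. Hence $|f'_{\gamma'}-f''_{\gamma'}|\leqslant|\ve|\delta$. Every hidden index occurs as $\gamma'$ in some step, so $\delta\leqslant|\ve|\delta$ and $\delta=0$.

This proves the first conclusion. From now on the plant is nonresonant.

\smallskip
\textbf{\emph{c}) The two sides differ by a signed permutation.}
Write $F'=\ve\varphi+o(\ve)$. The linear equations defining $\cC_N$ have real coefficients, so $\varphi$ is the matrix associated with some complex symmetric pair $(H',Q')$.

The constant part of \eqref{match} is $h^2/s=h'^2/s'$. Its leading term is $D_{j_\gamma}=D_{j_{\gamma'}}$, so $j_\gamma=j_{\gamma'}$. By \eqref{lead} and its unprimed version, $\sigma'\varphi_{\gamma'}=\sigma f^1_\gamma$. The rows of $F^1$ are nonzero and pairwise independent. Hence $\gamma'$ determines both $\gamma$ and $\sigma\sigma'$, whichever step is used. Every hidden index occurs on each side of the record, so $\gamma'\mapsto\gamma$ is a bijection of the hidden indices.

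Write $\gamma'=\pi\gamma$ and $\eta_\gamma=\sigma\sigma'$. For applied indices set $\pi\gamma=\gamma$ and $\eta_\gamma=1$. Reading the record backward from the zero patterns, we obtain, for all $\gamma$ and $l$,
\begin{equation}\label{perm}
j_{\pi\gamma}=j_\gamma,\quad \varphi_{\pi\gamma}=\eta_\gamma f^1_\gamma,\quad p'^{\,l}_{\pi\gamma}=\eta_\gamma p^l_\gamma .
\end{equation}

\smallskip
\textbf{\emph{d}) The vectors $\tilde a_\gamma=\eta_\gamma a_{\pi\gamma}$ equal $a_\gamma$.}
Write $G=I_N\otimes D+\ve M$ and $G'=I_N\otimes D+\ve M'+o(\ve)$. At a step with hidden index $\gamma$, \eqref{gst} gives
\begin{align*}
s&=D_{j_\gamma}+\ve M_{\gamma\gamma}+O(\ve^2),\\
h&=\sigma s+\ve\sum_{\beta\neq\gamma}M_{\gamma\beta}\,p_\beta+O(\ve^2).
\end{align*}
So the coefficient of $\ve$ in $h^2/s$ is $\sum_\beta w_\beta M_{\gamma\beta}$, where $w_\gamma=1$ and $w_\beta=2\sigma p_\beta$ for $\beta\neq\gamma$. The same expansion holds on the primed side. Put $\tilde M_{\gamma\beta}=\eta_\gamma\eta_\beta M'_{\pi\gamma,\pi\beta}$. Then \eqref{match} and \eqref{perm} imply
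\begin{equation}\label{second}
\sum_\beta w_\beta\,(M_{\gamma\beta}-\tilde M_{\gamma\beta})=0 .
\end{equation}
By \eqref{G} and \eqref{perm}, apart from a term linear in $R^1$,
\[
\tilde M_{\gamma\beta}=\begin{cases}
(f^1_\beta)^\top\tilde a_\gamma,&k_{\pi\beta}\geqslant k_{\pi\gamma},\\
(f^1_\gamma)^\top\tilde a_\beta,&k_{\pi\beta}<k_{\pi\gamma}.
\end{cases}
\]
With these expressions, \eqref{second} is a linear relation in $(H,Q,R^1)$ whose coefficients lie in the field generated by the entries of $A$ and $B$. By algebraic independence it holds for all symmetric $H,Q,R^1$. In this identity set $Q=0$ and $R^1=0$, so that $f^1_\beta$ becomes $Wa_\beta$ for an arbitrary symmetric $W$.

We now use induction on $k_{\pi\gamma}$. The claim $\tilde a_\gamma=a_\gamma$ holds for applied indices. For hidden $\gamma$, the terms of \eqref{second} with $k_{\pi\beta}<k_{\pi\gamma}$ vanish by the induction hypothesis. What remains is
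\[
(a_\gamma-\tilde a_\gamma)^\top W\sum_{k_{\pi\beta}\geqslant k_{\pi\gamma}}w_\beta a_\beta=0
\]
for every symmetric $W$. One of the two vectors must therefore vanish. In the sum, $a_\gamma$ has coefficient $1$ and all other coefficients lie in $\{0,\pm2\}$. Multiplying by $A^N$ and using Definition~\ref{def:res}, we see that the sum is nonzero. Hence $\tilde a_\gamma=a_\gamma$.

\smallskip
\textbf{\emph{e}) The signed permutation is trivial.}
We return to the chosen $H$ and $Q$. Fix $j$, and regard $\pi$ as a permutation of the time steps of input $j$. By d), $A^{k-\pi k}b_j=\pm b_j$. If no $d\in\{1,\dots,N-1\}$ satisfies $A^db_j=\pm b_j$, then $\pi k=k$ for all $k$.

Otherwise let $d$ be the least such integer. Then $\pi$ preserves the residue classes modulo $d$. Put $\mu_k=(f^1_{(k,j)})^\top a_{(k,j)}$, which equals $b_j^\top\Pi_{N-1-k}b_j$ by \eqref{Pi}. Iterating the recursion for $\Pi_i$ gives
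\[
\mu_k-\mu_{k+d}=\zeta:=\sum_{i=0}^{d-1}(A^ib_j)^\top QA^ib_j .
\]
Here $\zeta\neq0$ by algebraic independence. The numbers $\mu'_k=\varphi_{(k,j)}^\top a_{(k,j)}$ obey the same rule with some $\zeta'$. By d) and \eqref{perm}, $\mu'_{\pi k}=\mu_k$. So $\mu$ and $\mu'$ have the same sum over each residue class.

The class of $0$ has at least two elements and $\mu_0'=\mu_0$, which forces $\zeta'=\zeta$. Then $\mu'-\mu$ is constant on each class and has sum zero there, so $\mu'=\mu$. Thus $\mu_{\pi k}=\mu_k$, and $\zeta\neq0$ gives $\pi k=k$.

In both cases $\pi$ is the identity, and d) gives $\eta_\gamma=1$. By \eqref{perm} the two sides of the record coincide. Hence $F$ is itself a solution, and b) yields $F'=F$. This is the required contradiction. The real points of a proper complex algebraic subset form a proper real algebraic subset, and we let $Y$ be the union of these sets over all records. \hfill$\square$

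\section{Proof of Theorem \ref{thm:main}}\label{app:e}
Let $\mathcal G\subset\cC_N$ be the set of pairs $c\notin Y$ that come from regular admissible problems. The linear map from weights to $\cC_N$ is onto, so preimages of null sets are null. By Lemma~\ref{lem:regular}, we may assume that the observed problem has $c\in\mathcal G$.

\smallskip
\textbf{\emph{a}) Plant and target.}
Both $\Phi(\xi)-A\xi$ and $\Phi(\xi)-A'\xi$ are bounded, so $A'=A$. Since $\kappa$ is odd, $\Phi(2x_T-\xi)=2x_T-\Phi(\xi)$. The same identity holds with $x_T'$. Combining them gives $\Phi(\xi+v)=\Phi(\xi)+v$ for $v=2(x_T'-x_T)$. As $\Phi(x_T)=x_T$, it follows that
\[
\tau Av+B\kappa(\tau v)=\tau v\quad\text{for all integers }\tau .
\]
Since $\kappa$ is bounded, $Av=v$ and $\kappa(\tau v)=0$. Lemma~\ref{lem:geo}b) gives $f_i^\top v=0$ for all applied $i$, and R4 gives $v=0$.

Now $B\kappa=B'\kappa'$. By Lemma~\ref{lem:geo}a), the images of the two input cubes under $B$ and $B'$ coincide. The edges of this parallelotope determine the columns up to order and sign. This proves i). After relabeling we have $B'=B$ and $\kappa'=\kappa$, and we scale the second cost so that $R'_{11}=R_{11}$.

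\smallskip
\textbf{\emph{b}) Regular competitors.}
If $\bP'$ is regular, Lemma~\ref{lem:match} gives $N'=N$ and $R'=R$, and $F'$ solves one of finitely many records. By Theorem~\ref{thm:rigid} there are finitely many possible $F'$, and $F'=F$ if the plant is nonresonant. By Lemma~\ref{lem:kernel}, each pair $(F',R)$ determines one equivalence class of weights. This proves ii)--iv) for regular $\bP'$.

\smallskip
\textbf{\emph{c}) Other competitors.}
Fix $N'\geqslant1$. Let $\mathcal D$ be the set of pairs $(c,c')\in\mathcal G\times\cC_{N'}$ such that $c'$ comes from an admissible problem that is not regular, $R'_{11}=R_{11}$, and the two laws agree on $\RR^n$. The graph of a law is described by the optimality conditions. So $\mathcal D$ is semialgebraic, by the Tarski--Seidenberg theorem.

For fixed $c'$, all $c$ with $(c,c')\in\mathcal D$ lie in $\mathcal G$ and have the same law and the same $R_{11}$. By b), there are finitely many of them. A semialgebraic map never increases dimension, and it preserves dimension if its fibers are finite \cite{bcr}. Projecting onto $c'$ and using Lemmas~\ref{lem:regular} and~\ref{lem:kernel}, we get
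\[
\dim\mathcal D\leqslant\dim\cC_{N'}-1\leqslant\dim\cC_N-1 .
\]
The last inequality uses $N\geqslant\nu+1$. Hence the projection of $\mathcal D$ onto $c$ is a null set in $\cC_N$. So is the union of these projections over all $N'$. For $c\in\mathcal G$ outside this union, every competitor is regular and b) applies. \hfill$\square$

\section{Proofs of Corollary \ref{cor:ls} and Proposition \ref{prop:limits}}\label{app:f}
\emph{Corollary~\ref{cor:ls}.} For a fixed horizon and number of inputs, $\Phi'(\xi)$ is continuous in $\bP'$, because \eqref{mpc} has a unique minimizer over a fixed compact set. On $\mathcal K$ it is bounded by a constant times $1+\|\xi\|$. The squared residuals are therefore continuous in a compact parameter and dominated by an integrable function. By the uniform law of large numbers \cite{jennrich}, their averages converge almost surely, uniformly on $\mathcal K$, to
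\[
\mathbb E\|\omega_1\|^2+\mathbb E\|\Phi(\xi_1)-\Phi'(\xi_1)\|^2 .
\]
Every limit point of $\hat\bP_M$ minimizes this function. By continuity and full support, it has $\Phi'=\Phi$, so Theorem~\ref{thm:main} applies. A horizon other than $N$ cannot occur infinitely often, since compactness would then give a limit point with such a horizon.

\emph{Proposition~\ref{prop:limits}.} a) Let $\frac12y^\top P_1y$ be the unconstrained optimal cost from time $1$ onward. Then $P_1\succ0$, and the problem with horizon one and terminal weight $P_1$ has the same first input.

b) Let $-Kx$ be the unconstrained law. For $x>0$, the unconstrained optimal states $x_k$ and costates $\lambda_k$ are positive. They satisfy $\lambda_k=Qx_k+\lambda_{k+1}$ and $u_k=-\lambda_{k+1}/R$, so $|u_k|$ is nonincreasing in $k$. Hence the unconstrained plan is feasible whenever $|Kx|\leqslant1$. In Appendix~\ref{app:b}, $\chi$ is increasing and $\rho$ is nonincreasing, so $\kappa$ is nonincreasing. Thus $\kappa(x)$ is the projection of $-Kx$ onto $[-1,1]$. This is also the constrained law of the horizon-one problem in a).

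c) Choose a symmetric $\Delta\neq0$ with $\Delta A^iB=0$ for $0\leqslant i\leqslant N-2$. For small $\theta$, the weights $(H,Q+\theta\Delta,R)$ are admissible, and they have the same $F$ by the proof of Lemma~\ref{lem:kernel}. They are pairwise inequivalent, because equal $R$ and equal $H$ force $\alpha=1$ and $S=0$ in \eqref{equiv}. \hfill$\square$

\end{document}
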